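# WHAT THE SPECTRUM CAN DO: A CONCAVE-ORDER LAW FOR SCORE JACOBIANS ACROSS NOISE LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind noise estimators and intrinsic dimension estimators read the eigenvalues of the score Jacobian, and they are usually justified through particular signal models. We study the inverse problem for exact scores: which families of eigenvalue distributions, indexed by the noise level $\sigma$, arise as high-dimensional limits for almost every $\sigma$? We solve it in two settings. First, suppose the Jacobian is asymptotically independent of the noise draw. Then a family occurs if and only if its eigenvalues have the form $-1/(\sigma^2+b)$, where the law of $b\in[0,\infty]$ is nondecreasing in $\sigma$ for the increasing concave order. Second, for arbitrary signals, the same order characterizes the rescaled shape of a narrow cluster at $-1/\sigma^2$, while a vanishing fraction of outlying eigenvalues, of either sign, obeys no constraint. All these families are realized by uniform distributions on compact, disconnected manifolds in $\mathbb R^D$ with any prescribed dimension below $D$ and any prescribed reach $o(\sqrt D)$. The constructions use a general principle: side information released at chosen noise levels can be built into the signal itself, with arbitrarily small effect on the spectrum.

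## 1 INTRODUCTION

The Jacobian of a denoiser is widely used to infer both the noise level and the geometry of the signal. Consider

$$y=x+\sigma z,\qquad z\sim\mathcal N(0,I_D), \tag{1}$$

with $x$ independent of $z$. Let $s$ be the score of $y$ and $H=\nabla s$ its Jacobian. Every eigenvalue $\lambda$ of $H$ is at least $-1/\sigma^2$. A negative eigenvalue therefore gives an estimate $-1/\lambda$ of the noise variance, with error

$$b=-1/\lambda-\sigma^2\ \ge 0. \tag{2}$$

The JANE estimator of Anonymous (2027) reads $\sigma^2$ from the leftmost mode of the pooled eigenvalues. Dimension estimators count the directions outside that cluster. Both rely on a spectrum made of a noise cluster and a group of signal eigenvalues. Anonymous (2027) proves this picture for manifolds under a proximity condition that needs reach of order $\sigma\sqrt D$, and observes that the condition fails for images. This leaves open what can be expected of the spectrum without such a condition.

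At a single noise level the negative eigenvalues are unconstrained, since Gaussian signals produce any values in $[-1/\sigma^2,0)$. The substance of the question is how the spectra at different noise levels are related. Our contributions are:

1. **A complete description for noise-stable Jacobians.** Reading the geometry at $x$ from the Jacobian at $y$ presumes that the Jacobian hardly depends on $z$. Under this assumption we determine all limiting spectra, up to a null set of noise levels. Positive eigenvalues disappear, and the only other constraint is that $\mathbb E\min(b,c)$ is nondecreasing in $\sigma$ for every $c$ (Theorem 3).
2. **A complete description of narrow clusters and sparse outliers.** With no assumption on the signal, the same condition characterizes the shape of a cluster whose width tends to zero. At the same time, $o(D)$ outlying eigenvalues can follow any prescribed measurable family of distributions (Theorem 4).
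3. **Realization on manifolds.** All these limits occur for uniform distributions on disconnected manifolds of any dimension below $D$ and any reach $o(\sqrt D)$ (Theorem 5). Below that scale, dimension and reach alone place no further restriction on them.

## 2 BACKGROUND

### 2.1 RELATED WORK

**Spectra of score Jacobians.** Mohan et al. (2020) and Kadkhodaie et al. (2024) observed a signal/noise split in trained denoisers; see also Graikos et al. (2026). Stanczuk et al. (2024) estimate dimension from the score. Ventura et al. (2025) compute how spectral gaps evolve in linear models, and Chen et al. (2026) give small-noise expansions near a manifold. Kadkhodaie et al. (2026) and Shen (2026) study noise estimation from one observation under bounds on covering numbers. These works start from a model and derive its properties. We start from a family of spectra and ask whether any signal produces it.

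**Estimation error across noise levels.** Single-crossing inequalities constrain the minimum mean-square error (MMSE) and the posterior covariance averaged over $y$ (Guo et al., 2011; Bustin et al., 2013). Superposition codes produce MMSE curves with prescribed downward jumps (Merhav et al., 2010; Bustin & Shamai, 2013). These are the closest earlier results. They average the matrix before taking eigenvalues, whereas spectral estimators take eigenvalues first. Our constructions exploit that difference. The inequality behind Proposition 1 is standard in this literature and in stochastic localization (Eldan, 2013). To our knowledge, Theorems 3–5 are new.

**Borrowed techniques.** We use superposition coding (Cover, 1972) and soft covering (Wyner, 1975; Han & Verdú, 1993), the latter in a form close to the importance-sampling bound of Chatterjee & Diaconis (2018). Making a quantity nearly deterministic by conditioning on a Gaussian observation of it follows El Alaoui & Montanari (2022). Moment matching is a standard way to make Gaussian mixtures hard to distinguish (Wu & Yang, 2020).

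### 2.2 THE POOLED SPECTRUM AND THE CONCAVE ORDER

A *signal* is any random vector $x\in\mathbb R^D$; no moments are assumed. Put $m(y)=\mathbb E[x\mid y]$ and $A(y)=\operatorname{Cov}[x\mid y]$. Tweedie's formula and its derivative give

$$m=y+\sigma^2s,\qquad A=\sigma^2\nabla m=\sigma^2I+\sigma^4H. \tag{3}$$

The eigenvalues of $A$ are thus $\nu_i=\sigma^2+\sigma^4\lambda_i$. The *pooled spectrum* is

$$\Lambda_\sigma=\mathbb E\,\frac1D\sum_{i=1}^D\delta_{\nu_i}.$$

Its mean is at most $\sigma^2$. For $\lambda\le0$, the error (2) is related to $\nu$ by

$$\nu=\varphi_\sigma(b):=\frac{\sigma^2b}{\sigma^2+b},\qquad b\in[0,\infty]. \tag{4}$$

We call a family $(\pi_\sigma)_{\sigma>0}$ of probability laws on $[0,\infty]$ **admissible** if, on some set of noise levels of full Lebesgue measure,

$$\sigma\longmapsto\int\min(b,c)\,\pi_\sigma(db)\quad\text{is nondecreasing for every }c>0. \tag{5}$$

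This is monotonicity in the increasing concave order. As the noise decreases, mass may move to the left, and it may spread out without raising its mean.

Write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. We use three published results.

- **(F1)** The ordered eigenvalues of symmetric matrices satisfy $\sum_i|\lambda_i(B)-\lambda_i(B')|\le\|B-B'\|_1$ (Lidskii's theorem; Bhatia, 1997).
- **(F2)** Let $w$ be square integrable, and let $e(t)$ be its MMSE given $\sqrt t\,w+z$. Then $I(w;\sqrt t\,w+z)=\frac12\int_0^te$, which lies between $te(t)/2$ and $te(0)/2$ (Guo et al., 2005). We also apply this conditionally.
- **(F3)** Suppose laws $\pi,\pi'$ on $[0,K]$ satisfy $\int\min(b,c)\,d\pi'\le\int\min(b,c)\,d\pi$ for all $c$. Then there are $S\sim\pi$ and $S'\sim\pi'$ with $\mathbb E[S'\mid S]\le S$ (Strassen, 1965).

## 3 MONOTONICITY OF THE SPECTRUM ACROSS NOISE LEVELS

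We begin with a constraint that holds in every dimension. Both results of this section are proved in Appendix A.

**Proposition 1.** *For every signal, every $\sigma'<\sigma$ and every $c>0$, with $h=\sigma'^{-2}-\sigma^{-2}$,*

$$\int\min(\nu,c)\,d\Lambda_{\sigma'}\le\int\min\Big(\frac{\nu}{1+h\nu},c\Big)\,d\Lambda_\sigma\le\int\min(\nu,c)\,d\Lambda_\sigma. \tag{6}$$

This singles out a family of noise estimators. For $0<q\le1$, let $\bar\lambda_q(\sigma)$ be the mean of the lowest fraction $q$ of the pooled eigenvalues of $H$. These statistics interpolate between the left edge and the mean of the spectrum.

**Corollary 2.** *For every signal, $\bar\lambda_q(\sigma)\le0$, and the error $-1/\bar\lambda_q(\sigma)-\sigma^2\in[0,\infty]$ is nondecreasing in $\sigma$.*

Section 6 shows that the mode does not share this property.

## 4 CHARACTERIZATION OF THE REALIZABLE SPECTRA

We now consider sequences of signals, whose dimension $D$ may grow. We suppress the sequence index, and all $o(\cdot)$ terms refer to the sequence.

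### 4.1 NOISE-STABLE JACOBIANS

Let $y$ and $\tilde y$ be observations of the same $x$ with independent noise. Define

$$\Delta_\sigma=\frac{1}{\sigma^2D}\,\mathbb E\|A(y)-A(\tilde y)\|_1\in[0,2]. \tag{7}$$

A sequence of signals is **noise-stable** if $\Delta_\sigma\to0$ for almost every $\sigma$. The Jacobian, including its eigenvectors, may still depend on $x$ and on $\sigma$.

**Theorem 3** (Proof in Appendices B and D.1). *Let $(\Lambda^*_\sigma)$ be probability laws on $[0,\infty)$. The following are equivalent.*

*(i) Some noise-stable sequence of signals has $\Lambda_\sigma\to\Lambda^*_\sigma$ weakly for almost every $\sigma$.*

*(ii)  There is an admissible family $(\pi_\sigma)$ such that, for almost every $\sigma$, $\Lambda^*_\sigma$ is the law of $\varphi_\sigma(b)$ with $b\sim\pi_\sigma$. Equivalently, the limiting eigenvalues of $H$ are distributed as $-1/(\sigma^2+b)$.*

Condition (ii) is strictly stronger than Proposition 1. It excludes a positive fraction of eigenvalues bounded away from zero on the positive side. It also rules out some evolutions of the negative eigenvalues that (6) permits (Section 6).

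Noise stability cannot be dropped. For independent uniform signs $x_i$ we have $\nu_i=\operatorname{sech}^2(y_i/\sigma^2)$, which exceeds $\sigma^2$ with positive probability when $\sigma<1$.

### 4.2 THE NOISE CLUSTER AND THE OUTLIERS OF ARBITRARY SIGNALS

Without noise stability, we examine the two parts of the spectrum that the estimators use. The first is a cluster of small width $\kappa$ at $\nu=0$, that is, at $\lambda=-1/\sigma^2$. The second is a group of about $d\ll D$ eigenvalues outside it.

Let $\pi_\sigma$ be probability laws on $[0,\infty]$. Let $\omega_\sigma$ be finite measures on $(0,\infty)$, measurable in $\sigma$. We call the pair $(\pi,\omega)$ **realizable** if there are signals and positive numbers $\kappa\to0$ and $d=o(D)$ such that, for almost every $\sigma$,

$$\mathbb E\,\frac1D\sum_if(\nu_i/\kappa)\to\int f\,d\pi_\sigma,\qquad\mathbb E\,\frac1d\sum_ig(1+\sigma^2\lambda_i)\to\int g\,d\omega_\sigma \tag{8}$$

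for all $f,g\in C[0,\infty]$ with $g$ vanishing near $0$.

**Theorem 4** (Proof in Appendix D.2). *The pair $(\pi,\omega)$ is realizable if and only if $\pi$ is admissible.*

There is no condition on $\omega$. In particular, it may charge $(1,\infty)$, which corresponds to positive eigenvalues of $H$.

### 4.3 SIGNALS ON MANIFOLDS

The *reach* of a set is the largest $\rho$ such that every point at distance less than $\rho$ has a unique nearest point in the set (Federer, 1959).

**Theorem 5** (Proof in Appendices C.3 and D). *Fix integers $0\le k(D)\le D-1$ and positive numbers $\rho(D)=o(\sqrt D)$. In the existence statements of Theorems 3 and 4, each signal can be taken uniform on a compact smooth submanifold of $\mathbb R^D$ with dimension $k(D)$ and reach $\rho(D)$, namely a finite union of spheres. The spectral limits then also hold in probability for a single observation, without the expectation over $y$.*

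**Remark 6.** Theorem 5 allows curves with $\sigma/\rho\to0$. A bound on the location of the noise cluster in terms of $\sigma/\rho$ and the intrinsic dimension alone is therefore impossible. This does not contradict Proposition 1 of Anonymous (2027), which assumes proximity and has constants that depend on the volume.

## 5 METHODS: BUILDING SIDE INFORMATION INTO THE SIGNAL

Spectra are easier to design if the observer receives extra information as the noise decreases. *Side information* is a random variable $u$, with values in a standard Borel space, such that $(x,u)$ is independent of the observation noise.

A **schedule** consists of thresholds $\infty=\tau_0>\tau_1>\dots>\tau_\ell=0$ and side information $u_1,\dots,u_\ell$, each determining its predecessor. For $\tau_j<\sigma<\tau_{j-1}$, we define $\Lambda_\sigma$ and $\Delta_\sigma$ using $\operatorname{Cov}[x\mid u_j,y]$ in place of $A(y)$.

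We call $\sigma\mapsto(\Lambda_\sigma,\Delta_\sigma)$ the **profile**. Profiles are compared in the distance

$$\int_0^\infty\big(d_{\rm BL}(\Lambda_\sigma,\Lambda'_\sigma)+|\Delta_\sigma-\Delta'_\sigma|\big)e^{-\sigma}\,d\sigma, \tag{9}$$

where $d_{\rm BL}$ is the bounded Lipschitz metric. Convergence for almost every $\sigma$ implies convergence in (9), and the converse holds along a subsequence. A profile is **attainable** if it is a limit of profiles of signals without side information.

**Theorem 7** (Proof in Appendix C.2). *The profile of any signal under any schedule is attainable.*

The proof replaces many copies of the side information by a random codeword. The rate is chosen so that the codeword is decoded below the threshold, while the codebook has negligible effect above it.

For Theorem 3, the schedule reveals a sequence of random orthogonal splittings of the space. For the outliers in Theorem 4, it reveals a hidden sign pattern. The necessity half of Theorem 3 goes in the opposite direction: it extracts side information from a noise-stable Jacobian.

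## 6 EXAMPLES

**A misplaced cluster can persist across noise levels.** For any random variable $B\in[0,\infty]$, the laws of $\sigma^2B$ form an admissible family. Hence any law on $[-1,0]$ is the limiting law of $\sigma^2\lambda$ at almost every noise level simultaneously, even for signals on curves. With $B=1$, a case already accessible to superposition codes, the cluster reports twice the true variance throughout.

**A cluster can split, within a sharp limit.** Take $\pi_\sigma=\delta_1$ for $\sigma>1$, and $\pi_\sigma=\frac12\delta_0+\frac12\delta_a$ for $\sigma<1$. By Theorem 3, a noise-stable sequence realizes this family exactly when $a\le2$. At $a=2$, half of the eigenvalues jump away from $-1/\sigma^2$ as the noise decreases. The value $a=2.1$ satisfies (6) but is excluded.

**The mode can get worse as the noise decreases.** Replace the two atoms above by the density $8b/9$ on $[0,3/2]$. Its mean is $1$, so the family is admissible. In the narrow cluster of Theorem 4, the mode of the limiting shape moves from $1$ to $3/2$. By Corollary 2, the errors of the lower trimmed means never increase in this way.

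**The apparent dimension is arbitrary.** Take $\omega_\sigma=N(\sigma)\delta_1$ for any measurable $N\ge0$. The number of eigenvalues of $H$ near zero is then $(N(\sigma)+o(1))d$, and only $o(d)$ eigenvalues lie between them and the noise cluster. The dimension of the underlying manifold can be chosen independently.

## 7 CONCLUSION

The increasing concave order describes all high-dimensional limits of noise-stable Jacobian spectra, and all limiting shapes of a narrow noise cluster, up to null sets of noise levels. Sparse outliers are unconstrained. A manifold hypothesis with reach $o(\sqrt D)$, and no bound on volume or number of components, changes neither conclusion.

The results concern exact scores and give no convergence rates. Our manifolds have at least exponentially many components, and our outlier constructions use many coordinates per outlier. We have not characterized wide spectra of signals that are not noise-stable. There, Proposition 1 is necessary and Theorem 3(ii) is sufficient, and the gap between them remains open.

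## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system and has not been independently checked.

## A PROOFS OF PROPOSITION 1 AND COROLLARY 2

*Proof of Proposition 1.* Observe $y$ at level $\sigma$, together with $y^\circ=x+h^{-1/2}z^\circ$ with independent noise. Their precision-weighted average is a sufficient statistic, and it is an observation at level $\sigma'$. Let $A'$ be the resulting posterior covariance. Conditionally on $y$, comparison with the best affine estimator based on $y^\circ$ gives

$$\mathbb E[A'\mid y]\preceq A(I+hA)^{-1}.$$

Let $v_i$ be an orthonormal eigenbasis of $A$, and let $f=\min(\cdot,c)$. Concavity gives $\operatorname{tr}f(A')\le\sum_if(v_i^\top A'v_i)$. By Jensen's inequality and monotonicity of $f$, the conditional expectation of this sum is at most $\sum_if(\nu_i/(1+h\nu_i))$. □

*Proof of Corollary 2.* The lower trimmed mean of $\nu$ is

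$$\bar\nu_q=\sup_{c>0}\frac1q\Big(\int\min(\nu,c)\,d\Lambda_\sigma-(1-q)c\Big).$$

It is at most the full mean, and hence at most $\sigma^2$. The map $\nu\mapsto\nu/(1+h\nu)$ is increasing and concave, so (6) and Jensen's inequality give $\bar\nu_q(\sigma')\le\bar\nu_q(\sigma)/(1+h\bar\nu_q(\sigma))$. Thus $1/\bar\nu_q-1/\sigma^2$ is nonincreasing in $\sigma$. Its reciprocal is $-1/\bar\lambda_q-\sigma^2$. □

## B NECESSITY FOR NOISE-STABLE SIGNALS

This appendix proves that (i) implies (ii) in Theorem 3. We construct side information that nearly determines the Jacobian and barely changes the score. Conditionally on it, the Jacobian is close to minus a Fisher information matrix.

Let $M(t)=\mathbb E|x-m(y)|^2/D$ at precision $t=\sigma^{-2}$. This function is nonincreasing and at most $1/t$. By Helly's theorem, we may pass to a subsequence along which $M$ converges pointwise.

Call $\sigma$ *regular* if $\Lambda_\sigma\to\Lambda_\sigma^*$, $\Delta_\sigma\to0$, and the limit of $M$ is continuous at $\sigma^{-2}$. Almost every $\sigma$ is regular. For side information $u$, the conditional score is $s_u=-\mathbb E[z\mid y,u]/\sigma$.

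**Lemma 8** (A label for the Jacobian). *At a regular level there is side information $u$ such that*

$$I(x;u\mid y)=o(D),\qquad\mathbb E\big\|H-\mathbb E[H\mid u]\big\|_1=o(D). \tag{10}$$

*Proof. Truncation.* Put $J=A/\sigma^2=\nabla m$ and $G=\mathbb E[J\mid x]$. Jensen's inequality gives $\mathbb E\|J-G\|_1\le\Delta_\sigma D$. Gaussian integration by parts gives $G=\mathbb E[(m-x)z^\top\mid x]/\sigma$. By Bessel's inequality,

$$\mathbb E\|G\|_F^2\le\mathbb E|m-x|^2/\sigma^2\le D.$$

Truncate the eigenvalues to form $F=\min(G,K)$ and $\hat F=\min(J,K)$. Then $\mathbb E\|G-F\|_1\le D/K$. Truncation is the Frobenius projection onto the convex set $\{0\preceq B\preceq KI\}$, so

$$\|F-\hat F\|_F^2\le\langle F-\hat F,\,G-J\rangle\le K\|G-J\|_1.$$

Let $K\to\infty$ with $K\Delta_\sigma\to0$. For some positive $\eta\to0$ we obtain

$$\mathbb E\|J-F\|_1\le\eta D,\qquad\mathbb E\|F-\hat F\|_F^2\le\eta D. \tag{11}$$

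Here $F$ is a function of $x$, and $\hat F$ is a function of $y$.

*The label.* Let $u=(u_1,u_2)$, where

$$u_1=x+R\sigma z_1,\qquad u_2=\sqrt T\,F+Z_2.$$

The noises $z_1$ and $Z_2$ are independent standard Gaussians, the second in the space of symmetric matrices. By (F2) and (11),

$$I(x;u_1\mid y)\le\frac{D}{2R^2},\qquad I(x;u_2\mid y,u_1)\le\frac{T\eta D}2,\qquad I(x;y\mid u_1)\le\frac{R^2D}2.$$

The lower bound in (F2), the chain rule and data processing give

$$\frac T2\,\mathbb E\|F-\mathbb E[F\mid u]\|_F^2\le I(F;u_2\mid u_1)\le I(x;y\mid u_1)+I(x;u_2\mid y,u_1).$$

Choose $T=\eta^{-1/2}$ and $R^2=\eta^{-1/4}$. For $\eta\le1$ this yields

$$I(x;u\mid y)\le\eta^{1/4}D,\qquad\mathbb E\|F-\mathbb E[F\mid u]\|_F^2\le2\eta^{1/4}D.$$

Since $\|\cdot\|_1\le\sqrt D\|\cdot\|_F$, the matrix $H$ is within $o(D)$ of a function of $u$ in expected nuclear norm. Replacing that function by $\mathbb E[H\mid u]$ at most doubles the error. □

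**Lemma 9** (The Jacobian as Fisher information). *Suppose (10) holds at a regular level, and put $P=\mathbb E[s_us_u^\top\mid u]$. Then $0\preceq P\preceq\sigma^{-2}I$ and*

$$\mathbb E|s-s_u|^2=o(D),\qquad\mathbb E\|H+P\|_1=o(D).$$

*Proof.* The bounds on $P$ follow from Jensen's inequality. Let $M_u$ be the normalized MMSE when $u$ is known, and let $y^\circ$ be an additional observation with precision $h$. By (F2) and the chain rule,

$$\frac{hD}2M(t+h)\le I(x;y^\circ\mid y)\le I(x;u\mid y)+I(x;y^\circ\mid y,u)\le o(D)+\frac{hD}2M_u(t).$$

Hence $0\le M(t)-M_u(t)\le M(t)-M(t+h)+o(1)$. Take the limit along the sequence and then let $h\to0$. Regularity gives

$$\sigma^4\,\mathbb E|s-s_u|^2=D\big(M(t)-M_u(t)\big)=o(D).$$

Gaussian integration by parts gives $\mathbb E[H\mid u]=\mathbb E[sz^\top\mid u]/\sigma=-\mathbb E[ss_u^\top\mid u]$. Therefore

$$\mathbb E\|\mathbb E[H\mid u]+P\|_1\le\mathbb E\big[|s-s_u|\,|s_u|\big]=o(D).$$

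Combine this with (10). □

*Proof that (i) implies (ii).* By Lemma 9 and (F1), the limiting eigenvalues of $H$ lie in $[-1/\sigma^2,0]$ at every regular level. This defines $\pi_\sigma$ through (4). It remains to prove (5).

*Coupling two levels.* Fix regular levels $\sigma'<\sigma$ and put $\delta=\sigma^2-\sigma'^2$. Write $y=y'+\xi$, where $y'$ is an observation at level $\sigma'$ and $\xi\sim\mathcal N(0,\delta I)$ is independent of it.

Let $u$ and $\tilde u$ be labels for the two levels, drawn independently given $x$, and set $u'=(u,\tilde u)$. Since $y$ is a degraded version of $y'$,

$$I(x;u'\mid y')\le I(x;u\mid y)+I(x;\tilde u\mid y')=o(D).$$

Thus $u'$ satisfies (10) at level $\sigma'$. Let $s'$ be the conditional score of $y'$ given $u'$, and put $P'=\mathbb E[s's'^\top\mid u']$. The symbols $s$, $H$ and $P$ continue to refer to level $\sigma$.

*A covariance identity.* Put $\bar H=\mathbb E[H\mid u']$. Since $u'$ determines $P$, Lemma 9 gives $\mathbb E\|\bar H+P\|_1=o(D)$. Integrating by parts in the two independent noises gives

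$$\mathbb E[ss'^\top\mid u']=-\bar H,\qquad\mathbb E[s\xi^\top\mid u']=\delta\bar H.$$

Also $\mathbb E[s'\xi^\top\mid u']=0$. Define

$$r=(I+\delta P')^{-1}(s'-P'\xi),\qquad Q=P'(I+\delta P')^{-1}.$$

Then

$$\mathbb E[rr^\top\mid u']=Q,\qquad\mathbb E[sr^\top\mid u']=-\bar H. \tag{12}$$

*Comparing the spectra.* Fix $c>0$ and put $C=\sigma^2+c$. Let $\Pi$ project onto the eigenspaces of $P$ with eigenvalues above $1/C$. Set $N=\Pi P^{-1}$ and $B=\min(Q^{-1},C)$, interpreted spectrally, with $B=C$ on the kernel of $Q$. Both matrices have operator norm at most $C$. Expanding a square and using Lemma 9 and (12),

$$0\le\mathbb E|Ns-\Pi Br|^2=\mathbb E\operatorname{tr}N-2\,\mathbb E\operatorname{tr}(\Pi B)+\mathbb E\operatorname{tr}(\Pi BQB)+o(D).$$

Because $BQB\preceq B$, this gives $\mathbb E\operatorname{tr}(\Pi B)\le\mathbb E\operatorname{tr}N+o(D)$. Adding $\operatorname{tr}((I-\Pi)B)\le C\operatorname{tr}(I-\Pi)$, we obtain

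$$\mathbb E\operatorname{tr}\min(P'^{-1}+\delta I,\,C)\le\mathbb E\operatorname{tr}\min(P^{-1},C)+o(D).$$

Both sides involve Lipschitz functions of the eigenvalues of $P'$ and $P$. Subtract $\sigma^2D$, divide by $D$, and apply Lemma 9 and (F1). The result is $\int\min(b,c)\,d\pi_{\sigma'}\le\int\min(b,c)\,d\pi_\sigma$. □

## C REMOVING SIDE INFORMATION

### C.1 THREE PROPERTIES OF PROFILES

**Transfer.** Suppose two posterior covariances, defined on one probability space, differ by $o(D)$ in expected nuclear norm at some level. By (F1) and the triangle inequality, their profiles differ by $o(1)$ at that level.

**Convexity.** The profile of a concatenation of independent signals is the dimension-weighted average of their profiles. Attainable profiles therefore form a closed convex set.

It follows that a schedule with $\ell=1$ has an attainable profile. Draw independent values of $u_1$, concatenate the corresponding conditional signals, and use the law of large numbers.

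**Continuity.** In a fixed dimension, weak convergence of signals implies convergence of their profiles at every level. Indeed, the densities of $y$ and their first two derivatives converge pointwise, so $A(y)$ converges pointwise. The laws of $(y,\tilde y)$ converge in total variation by Scheffé's lemma. Finally, $\|A(y)\|_1\le\mathbb E[\sigma^2|z|^2\mid y]$ is bounded in $L^2$, which gives uniform integrability.

The same argument applies conditionally on side information. We may therefore truncate $x$ when proving Theorem 7.

### C.2 PROOF OF THEOREM 7

Suppose $|x|\le B$, and let $u$ and $v$ be side information, with $v$ a function of $u$. Draw an index $W$ uniformly from $\{1,\dots,M\}$ and set $c_W=u$. Draw the other entries of the codebook $\mathcal C=(c_1,\dots,c_M)$ independently from the law of $u$ given $v$.

Let $A_v$, $A_u$ and $A_{\mathcal C}$ be the covariances of $x$ given $(v,y)$, $(u,y)$ and $(v,\mathcal C,y)$ respectively. Put $L=p(y\mid u)/p(y\mid v)$.

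**Lemma 10** (Decoding and covering). *There is an absolute constant $C$ such that, for every $T>0$,*

$$\mathbb E\|A_{\mathcal C}-A_u\|_1\le CB^2\big(\mathbb P(L\le T)+M/T\big), \tag{13}$$

$$\mathbb E\|A_{\mathcal C}-A_v\|_1\le CB^2\big(\mathbb P(L>T)+\sqrt{DT/M}\big). \tag{14}$$

*Proof.* Represent a law of $x$ by the second-moment matrix $\Gamma$ of the vector $(B,x)\in\mathbb R^{D+1}$. Then $\|\Gamma\|_1\le2B^2$. The covariances of two laws differ by at most $3\|\Gamma-\Gamma'\|_1$ in nuclear norm, so it suffices to compare these matrices.

Put $L_i=p(y\mid u=c_i)/p(y\mid v)$. Let $\Gamma_i$ represent the law of $x$ given $u=c_i$ and $y$. Bayes' rule gives

$$\Gamma_{\mathcal C}=\sum_iw_i\Gamma_i,\qquad w_i=L_i\Big/\sum_jL_j.$$

*Decoding.* We have $\|\Gamma_{\mathcal C}-\Gamma_W\|_1\le4B^2(1-w_W)$ and

$$1-w_W\le\mathbf 1\{L\le T\}+T^{-1}\sum_{i\ne W}L_i.$$

For $i\ne W$, the entry $c_i$ is independent of $y$ given $v$, so $L_i$ has mean one. This proves (13).

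*Covering.* Let $\mathbb E_0$ refer to the law under which $y,c_1,\dots,c_M$ are independent given $v$. The true law of $(v,\mathcal C,y)$ has density $M^{-1}\sum_iL_i$ with respect to it. Hence

$$\mathbb E\|\Gamma_{\mathcal C}-\Gamma_v\|_1=\mathbb E_0\Big\|\frac1M\sum_iL_i(\Gamma_i-\Gamma_v)\Big\|_1.$$

Given $(v,y)$, the summands are independent and centered. Split each according to whether $L_i\le T$, and center the two parts separately.

The parts with $L_i>T$ contribute at most $8B^2\,\mathbb P(L>T)$. The average of the other parts has expected squared Frobenius norm at most $16B^4T/M$. The bound $\|\cdot\|_1\le\sqrt{D+1}\,\|\cdot\|_F$ now gives (14). □

*Proof of Theorem 7.* Take $x$ bounded and argue by induction on $\ell$. The case $\ell=1$ was treated in Appendix C.1. For $\ell\ge2$, put $u=u_\ell$, $v=u_{\ell-1}$ and $\tau=\tau_{\ell-1}$. The information $\mathcal I(\sigma)=I(u;y\mid v)$ is finite and nonincreasing in $\sigma$.

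*Strict monotonicity.* Suppose $\mathcal I(\sigma')=\mathcal I(\sigma)$ for some $\sigma'<\sigma$, and couple the observations by $y=y'+\xi$. Then $I(u;y'\mid y,v)=0$, so the conditional laws of $u$ given $(y',v)$ and given $(y,v)$ agree almost surely.

Given $v$, the pair $(y,y')$ has a positive density. By Fubini's theorem, these conditional laws do not depend on the observation. Gaussian convolution is injective, so $u$ and $x$ are independent given $v$. The last stage can then be deleted without changing the profile. We may therefore assume that $\mathcal I$ is strictly decreasing.

*Removing the last stage.* Take $n$ independent copies of the model, which leaves the profile unchanged. Apply Lemma 10 to the concatenated variables, with $M=\lceil e^{n\mathcal I(\tau)}\rceil$. Both $D$ and $B^2$ are $O(n)$, and $n^{-1}\log L\to\mathcal I(\sigma)$ in probability.

Choose $T=e^{n(\mathcal I(\sigma)+\mathcal I(\tau))/2}$. For $\sigma<\tau$, the bound (13) is $o(n)$. For $\sigma>\tau$, the bound (14) is $o(n)$.

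Replace the last two stages by the single stage $(v^n,\mathcal C)$, keeping the earlier stages $u_j^n$. This is a schedule with $\ell-1$ stages, so its profile is attainable. By transfer, that profile converges to the original one. □

### C.3 PASSING TO MANIFOLDS

**Lemma 11.** *Fix $k(D)$ and $\rho(D)$ as in Theorem 5. Every attainable profile $(\Lambda_\sigma,\Delta_\sigma)$ is a limit of profiles of uniform distributions on unions of $k(D)$-spheres with reach $\rho(D)$, with $D\to\infty$. Moreover, the sequence can be chosen so that*

$$\int_0^\infty\mathbb E\,d_{\rm BL}\Big(\frac1D\sum_i\delta_{\nu_i},\ \Lambda_\sigma\Big)e^{-\sigma}d\sigma\to0.$$

*Proof.* By continuity and a diagonal argument, it suffices to treat one signal $\mu_0$ on $\mathbb R^{D_0}$ with bounded support and bounded density.

Let $D=nD_0$ and $u\sim\mu_0^{\otimes n}$. Independently, let $w$ be uniform on a fixed centered $k(D)$-sphere of radius $\rho=\rho(D)$. Set $x=u+w$.

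*The sphere has negligible effect.* Let $m^0$ and $A^0$ be the posterior mean and covariance maps of $\mu_0^{\otimes n}$. They act blockwise, and each block has bounded derivatives because $\mu_0$ has bounded support. So $m^0$ is $C$-Lipschitz, and

$$\|A^0(a)-A^0(a')\|_1\le C\sqrt n\,|a-a'|,$$

where $C$ depends only on $\mu_0$ and $\sigma$. Conditioning on $w$ gives

$$\operatorname{Cov}[x\mid y]=\mathbb E[A^0(y-w)\mid y]+\operatorname{Cov}[m^0(y-w)+w\mid y].$$

It follows that

$$\|\operatorname{Cov}[x\mid y]-A^0(y-w)\|_1\le2C\sqrt n\,\rho+(1+C)^2\rho^2=o(D). \tag{15}$$

*Discretizing the centers.* Apply Lemma 10 with $v$ constant and $M=\lceil e^{nR_n}\rceil$, where $R_n\to\infty$ and $R_n=o(\log(\sqrt D/\rho))$. Here $B=O(\sqrt n)$. Bounding the Gaussian kernel above and below gives

$$\log L\le\tfrac12(|z|+2B/\sigma)^2,$$

which is $O(n)$ with probability tending to one. Take $T=\sqrt M$. Then (14) and (15) give, at every level,

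$$\mathbb E\|A_{\mathcal C}-A^0(y-w)\|_1=o(D).$$

Since $y-w=u+\sigma z$, the matrix $A^0(y-w)$ has independent, identically distributed blocks. It has the profile of $\mu_0$, and its empirical spectrum converges in probability to the pooled spectrum of $\mu_0$.

*Separation.* The density of $u$ is at most $e^{O(n)}$. A ball of radius $4\rho$ has volume at most $(C\rho/\sqrt D)^D$. Hence the probability that some two codewords lie within distance $4\rho$ is at most

$$M^2e^{O(n)}(C\rho/\sqrt D)^D\to0.$$

Outside this event, the spheres $c_i+\operatorname{supp}w$ are more than $2\rho$ apart, so their union has reach $\rho$. Given $\mathcal C$, the signal is uniform on this union. Markov's inequality selects a codebook that is separated and has small integrated errors. □

## D CONSTRUCTIONS

### D.1 RANDOM ORTHOGONAL SPLITTINGS

**Lemma 12** (Rotation-invariant signals). *Let $x\in\mathbb R^N$ be rotation invariant, with $|x|^2/N\to S$ in $L^1$ as $N\to\infty$, for a constant $S$. Then $\mathbb E\|A-\varphi_\sigma(S)I\|_1=o(N)$.*

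*Proof.* By symmetry, $m(y)=f(|y|)y$ for a scalar function $f$. By (3), $A$ equals $\sigma^2f(|y|)$ on $y^\perp$. We have

$$f(|y|)\,|y|^2=\mathbb E[x\cdot y\mid y].$$

Here $x\cdot y/N\to S$ in $L^1$, and $|y|^2/N\to S+\sigma^2$ in probability. Thus $\sigma^2f(|y|)\to\varphi_\sigma(S)$ in probability.

Since $A\succeq0$, the negative part of $A-\varphi_\sigma(S)I$ has expected trace $o(N)$. The best linear estimator gives $\mathbb E\operatorname{tr}A\le N\varphi_\sigma(S)+o(N)$, so the same holds for the positive part. □

**Lemma 13.** *For every admissible family $\pi$, the profile with $\Delta_\sigma=0$ and with $\Lambda_\sigma$ equal to the law of $\varphi_\sigma(b)$, $b\sim\pi_\sigma$, is attainable.*

*Proof. Reduction to a finite tree.* The functions $\min(\cdot,c)$ with $c$ rational determine weak convergence on $[0,\infty]$. Their integrals are monotone on the full-measure set in (5), so $\pi_\sigma$ is continuous on that set outside a countable subset. Sampling at finitely many levels and truncating $b$, we may assume that $\pi_\sigma=\pi_j$ on $(\tau_j,\tau_{j-1})$, with all $\pi_j$ supported on $[0,K]$.

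By (F3), there is a supermartingale $S_1,\dots,S_\ell$ with $S_j\sim\pi_j$. Let $\mathcal G_j$ be generated by fine finite quantizations of $S_1,\dots,S_j$. Then $\mathbb E[S_j\mid\mathcal G_j]$ is a supermartingale that is uniformly close to $S_j$. We may therefore assume that the filtration is finite.

View its atoms as nodes $a$ at depths $1,\dots,\ell$, with probabilities $p_a$ and values $S_a$. Define

$$\alpha_a=S_a-\sum_{a'\text{ child of }a}\frac{p_{a'}}{p_a}S_{a'}\ \ge0,$$

where the sum is empty at a leaf.

*The signal.* Split $\mathbb R^N$ orthogonally into subspaces $E_a$, one for each node at depth one. Recursively split each $E_a$ among its children, independently and uniformly at random, with $\dim E_a=Np_a+O(1)$.

Let $\Pi_a$ be the projection onto $E_a$. Given the subspaces, draw independent vectors $g_a\sim\mathcal N(0,\alpha_a\Pi_a)$, and set $x=\sum_ag_a$. Let $u_j$ reveal the subspaces at depths at most $j$ and the vectors $g_a$ at depths less than $j$.

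*The posterior.* Given $u_j$, the signal is a known vector plus $\sum_ax_a$, where $a$ runs over the nodes at depth $j$. Here $x_a$ is the sum of the Gaussian vectors at $a$ and its descendants. The $x_a$ are conditionally independent, and each is rotation invariant in $E_a$.

Given all the subspaces, $x_a$ is Gaussian with covariance at most $\ell K I$. By telescoping, the trace of this covariance is $S_a\dim E_a+O(1)$. Thus $|x_a|^2/\dim E_a\to S_a$ in $L^2$, and Lemma 12 gives

$$\mathbb E\Big\|\operatorname{Cov}[x\mid u_j,y]-\sum_{a\text{ at depth }j}\varphi_\sigma(S_a)\Pi_a\Big\|_1=o(N).$$

The approximating matrix does not depend on the noise, and its spectrum converges to the law of $\varphi_\sigma(S_j)$. Theorem 7 completes the proof. □

Lemmas 13 and 11, followed by passage to a subsequence, prove that (ii) implies (i) in Theorem 3. They also prove the corresponding part of Theorem 5.

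### D.2 PRESCRIBED OUTLIERS

The next construction mixes two hypotheses that are almost indistinguishable, but whose denoisers differ by a prescribed amount.

**Lemma 14** (One outlier). *Given $a,\eta>0$, the following holds for all sufficiently large integers $q$. For every $\sigma_0>0$ and every interval $U\subset(\sigma_0,\sigma_0(1+q^{-2}))$, there is a signal with a schedule whose posterior covariance has these properties:*

- *For $\sigma$ outside the closure of $U$, its operator norm is at most $\eta^2$.*
- *For $\sigma$ in the interior of $U$, it is the sum of a matrix with operator norm at most $\eta^2$ and a positive semidefinite matrix of rank at most one and trace $\sigma^2r$, where $\mathbb P(|r-a|>\eta)\le\eta$.*

*Proof. A signed measure with vanishing moments.* For $0<\varepsilon\le\eta/q$, let

$$\gamma=2^{-q}\sum_{l=0}^q(-1)^{q-l}\binom ql\delta_{\varepsilon l}.$$

Its total variation measure $|\gamma|$ is a probability measure. Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density, and put

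$$p_0=|\gamma|*\phi,\qquad h=(\gamma*\phi)/p_0.$$

Both $h$ and $h'$ are bounded. Write $\mathbb E_0$ for integration against $p_0$.

Integration against $\gamma$ is $2^{-q}$ times a $q$-th forward difference. Hence, as $\varepsilon\to0$,

$$(2\sigma/\varepsilon)^q\,h(y)\to\mathrm{He}_q(y/\sigma),$$

where $\mathrm{He}_q$ is the probabilists' Hermite polynomial. The derivatives converge too. The rescaled functions, their derivatives and $p_0/\phi$ are all bounded by $Ce^{C|y|}$, uniformly for small $\varepsilon$ and for $\sigma$ in compact sets. By dominated convergence, locally uniformly in $\sigma$,

$$\mathbb E_0h^2\sim q!\,(\varepsilon/2\sigma)^{2q},\qquad\sigma^2\,\mathbb E_0h'^2\sim q\cdot q!\,(\varepsilon/2\sigma)^{2q}.$$

Define $\beta$ by $\beta^2\,q\cdot q!\,(\varepsilon/2\sigma_0)^{2q}=a$. Then, uniformly on $U$ as $\varepsilon\to0$,

$$\beta^2\sigma^2\,\mathbb E_0h'^2\to a(\sigma_0/\sigma)^{2q}\in[ae^{-2/q},a],\qquad V:=\beta^2\,\mathbb E_0h^2\le a/q+o(1). \tag{16}$$

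*The signal.* Take $n>\beta^2$ and independent uniform signs $\theta,\chi_1,\dots,\chi_n$. Given these signs, draw independent coordinates

$$x_i\sim|\gamma|+\theta\chi_i\frac{\beta}{\sqrt n}\,\gamma.$$

The schedule reveals nothing above $U$, reveals $\chi$ in $U$, and reveals $(\chi,x)$ below $U$.

Above $U$, the coordinates are independent with law $|\gamma|$. The posterior covariance is therefore diagonal, with entries at most $\eta^2$. Below $U$ it is zero.

*Inside the interval.* Let $w=\mathbb P(\theta=1\mid y,\chi)$, and let $m_\pm$ be the posterior means given $\theta=\pm1$. The posterior covariance is a diagonal matrix with entries at most $\eta^2$, plus

$$w(1-w)(m_+-m_-)(m_+-m_-)^\top.$$

By (3),

$$(m_+-m_-)_i=\frac{2\beta\sigma^2\chi_i}{\sqrt n}\cdot\frac{h'(y_i)}{1-\beta^2h(y_i)^2/n}.$$

As $n\to\infty$, Chebyshev's inequality gives

$$r=4w(1-w)\big(\beta^2\sigma^2\,\mathbb E_0h'^2+o_{\mathbb P}(1)\big).$$

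The posterior log-odds are

$$\log\frac w{1-w}=\frac{2\beta}{\sqrt n}\sum_i\chi_ih(y_i)+O(\beta^3n^{-1/2}),$$

and their second moment tends to $4(V+V^2)$. These estimates are uniform on $U$.

By (16), the log-odds are small in probability when $q$ is large, so $4w(1-w)$ is close to one. Choose first $q$ large, then $\varepsilon$ small, and then $n$ large. □

*Proof of Theorem 4 and the rest of Theorem 5.* Necessity follows from Proposition 1, by taking $f=\min(\cdot,c)$ in (8).

For sufficiency, fix finitely many test functions $f$ and $g$, and a tolerance. We approximate the right-hand sides of (8) outside a set of noise levels of small $e^{-\sigma}d\sigma$-measure. In particular, we may restrict $\sigma$ to a compact interval in $(0,\infty)$.

*Outliers.* By measurability, approximate $\omega_\sigma$ in measure by a step function. We may take its values to have the form $d_0^{-1}\sum_l\delta_{a_l}$, with finite sums and a common integer $d_0$.

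Subdivide the steps until Lemma 14 applies on each of them for all the values $a_l$. Concatenate one independent construction for each step and each atom, and merge their schedules. Call the total dimension $D_0$.

Choose $\eta$ small enough that every $g$ vanishes on $[0,\eta^2/\sigma^2]$. By Weyl's inequality, each active block has only one eigenvalue that can contribute to $g$, and inactive blocks have none. As $\eta\to0$, the expected contribution of an active block tends to $g(a_l)$. By Theorem 7, we obtain an attainable profile with

$$\frac{D_0}{d_0}\int g(\nu/\sigma^2)\,d\Lambda^{\rm out}_\sigma\approx\int g\,d\omega_\sigma.$$

*Cluster.* The laws of $\kappa\min(b,K)$, with $b\sim\pi_\sigma$, form an admissible family. Lemma 13 gives an attainable profile $\Lambda^{\rm cl}$ for it.

We have $\varphi_\sigma(\kappa b)/\kappa\to b$ uniformly on $[0,K]$ as $\kappa\to0$. Choosing $K$ large and then $\kappa$ arbitrarily small gives

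$$\int f(\nu/\kappa)\,d\Lambda^{\rm cl}_\sigma\approx\int f\,d\pi_\sigma,\qquad\int g(\nu/\sigma^2)\,d\Lambda^{\rm cl}_\sigma=0.$$

*Combination.* By convexity, $\Lambda=(1-t)\Lambda^{\rm cl}+t\Lambda^{\rm out}$ is the spectrum of an attainable profile. Take $t$ small and put $\zeta=td_0/D_0$. Then

$$\int f(\nu/\kappa)\,d\Lambda_\sigma\approx\int f\,d\pi_\sigma,\qquad\zeta^{-1}\int g(\nu/\sigma^2)\,d\Lambda_\sigma\approx\int g\,d\omega_\sigma.$$

With $\kappa$ and $\zeta$ now fixed, Lemma 11 supplies a manifold signal of arbitrarily large dimension $D$ that satisfies both approximations. They hold in expectation and, with high probability, for the empirical spectrum. Put $d=\lceil\zeta D\rceil$.

Finally, let the tolerance, $\kappa$ and $\zeta$ tend to zero while exhausting countable families of test functions. Choose the family of $f$ dense in $C[0,\infty]$. Choose the family of $g$ dense, for each $j$, among the functions vanishing on $[0,1/j]$. Taking the exceptional sets of noise levels to have summable measures gives (8) for almost every $\sigma$. □
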